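# Bounded gradient sampling and fading memory force fixed weights in nonsmooth convex multiobjective descent

Claude

*Autonomous unpublished manuscript*

**Abstract** We study algorithms for $m$ convex objectives on $\mathbb R^n$ which move, with prescribed step sizes, along a convex combination of gradients. The gradients are computed at the iterate or at independent random points around it. The coefficients may depend on present and past gradients in a random and discontinuous way. Assume that $n\ge m+5$, that the number of points per step is bounded, that the newest gradients keep a fixed share of the weight, and that the memory fades. We prove an alternative. Either the algorithm settles on the same weights for all linearly independent gradients, or it can be trapped away from the weak Pareto set of a noise-free, convex, piecewise linear problem. No common descent method of this class therefore converges on all convex problems. For the minimum norm method the restriction on the sample is sharp. With a slowly shrinking sampling radius, it converges almost surely to the weak Pareto set of every coercive Lipschitz convex problem when the numbers of points and of scenarios tend to infinity, however slowly. With $N$ points, small radius and no noise, its worst-case accuracy over all dimensions has exact order $N^{-1/2}$.

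**Keywords** Multiobjective optimization · Nonsmooth · Stochastic · Gradient sampling · Common descent vector

## 1 Introduction

For one convex objective, the subgradient method with diminishing steps needs a single subgradient per iteration, and it tolerates noise. For several smooth objectives, the minimum norm point in the convex hull of the gradients gives a direction along which all of them decrease [6, 9]. Its attraction is that the weights are read from the gradients and need not be chosen by the user. Many other weighting rules share this feature, and Hu, Ho and Yu [11] prove convergence for a large family of them on smooth problems.

Poirion, Mercier and Désidéri [15] combined the two methods in their stochastic multi-subgradient descent algorithm (SMSGDA). In their implementation each subdifferential is replaced by eight gradients sampled near the iterate, following Burke, Lewis and Overton [3]. Their convergence theorem assumes both bounded subgradients and quadratic growth away from the Pareto set. These conditions together place every point of $\mathbb R^n$ within a fixed distance of that set. It thus remained to decide whether such an algorithm works for general convex objectives, and how many gradients it needs.

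Later work has concentrated on noise. Weights computed from noisy gradients bias the direction [13, 20]. For smooth objectives the bias can be removed by growing batches or by averaging [4, 8, 13, 20]. For nonsmooth objectives, convergence is known for a continuous flow using whole subdifferentials [1], and for methods which enlarge the set of subgradients until a descent test succeeds [10].

Some negative results are also known. Sign descent and Muon can fail on one nonsmooth convex function [12, 14]. Boudou et al. [2] show that non-affine aggregation of gradients destroys monotonicity of the update, and they derive obstructions to last-iterate convergence. Loss of monotonicity alone does not prevent convergence to a Pareto set, as the smooth minimum norm method shows.

We show here that nonsmoothness is an obstruction even for convex objectives without noise. It cannot be removed by changing the weighting rule, by sampling any fixed number of gradients at random, or by adding momentum with a fixed parameter. In the class defined in Sect. 3, and in dimension $n\ge m+5$, only fixed weights are compatible with convergence (Theorem 1). This contrasts with the scalar gradient sampling method with line search, for which $n+1$ sampled points suffice [3]. We then prove that unbounded samples repair SMSGDA (Theorem 2), and we determine the accuracy that a bounded sample gives (Theorems 2 and 3).

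Section 2 fixes the notation. Section 3 describes the algorithms and proves the two main theorems. Section 4 gives an example which attains the accuracy bound.

## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean product and norm, $t_+=\max(t,0)$, and $\Delta$ for the unit simplex of $\mathbb R^m$. Throughout, $m\ge2$. The *Jacobian* of $m$ functions is the $n\times m$ matrix whose columns are their gradients. A *σ-sequence* is a positive sequence with $\sum t_k=\infty$ and $\sum t_k^2<\infty$.

**Definition 1** Let $\bar f_1,\dots,\bar f_m$ be convex, Lipschitz and bounded below. The *weak Pareto set* $\mathcal P$ consists of the points $x$ for which no $y$ satisfies $\bar f_i(y)<\bar f_i(x)$ for all $i$. The local and global *gaps* are
$$\gamma(x)=\max_{\|y-x\|\le1}\min_i\,[\bar f_i(x)-\bar f_i(y)],\qquad \Gamma(x)=\sup_{y}\min_i\,[\bar f_i(x)-\bar f_i(y)].$$

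Both gaps are continuous and nonnegative, and both vanish exactly on $\mathcal P$. The second is the merit function studied in [17].

For a locally Lipschitz function $B$, we denote by $\partial B$ the Clarke subdifferential. We use the following facts [5, Chap. 2].

- The map $\partial B$ is locally bounded and has a closed graph.
- We have $\partial(B_1+B_2)\subset\partial B_1+\partial B_2$.
- The subdifferential of a finite maximum lies in the convex hull of those of the active terms.
- We have $B(y)-B(x)=\langle\zeta,y-x\rangle$ for some $\zeta\in\partial B(x')$ with $x'\in[x,y]$ (Lebourg's theorem).

## 3 The sampled descent algorithms

### 3.1 Probabilistic prerequisites

All random draws below are independent, and $\mathcal F_k$ is generated by those made before step $k$. Suppose that a martingale starts at $0$ and has increments of norm at most $Ct_k$, where $(t_k)$ is a σ-sequence. Then it converges almost surely. By Doob's inequality, its norm ever exceeds $\rho$ with probability at most
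$$C^2\rho^{-2}\textstyle\sum_k t_k^2.\tag{1}$$

### 3.2 Problem statement

Let $W$ be a random scenario. The functions $f_i(x,W)$ are jointly measurable and integrable, and they are convex and $L$-Lipschitz in $x$. We seek the weak Pareto set of the mean objectives $\bar f_i=\mathbb E f_i(\cdot,W)$, which are assumed bounded below. The problem is *coercive* if every $\bar f_i$ tends to $+\infty$ at infinity. It is *noise-free* if the $f_i$ do not depend on $W$. Let $\sigma$ satisfy
$$\sum_i\mathbb E\|\nabla f_i(x,W)-\nabla\bar f_i(x)\|^2\le\sigma^2\quad\text{for almost every }x.$$
One may always take $\sigma^2=mL^2$.

### 3.3 The algorithms

Fix a nonincreasing σ-sequence $(t_k)$, a bounded sequence of radii $\delta_k\ge0$, and positive integers $M_k,N_k$. Starting from $x_0$, step $k$ is as follows.

1. Draw $M_k$ scenarios and average the corresponding objectives.
2. Draw $U_{k,1},\dots,U_{k,N_k}$ uniformly in the unit ball. Compute the Jacobians $G_{k,l}$ of the averaged objectives at the *query points* $x_k+\delta_kU_{k,l}$.
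3. Form a convex combination $d_k$ of the columns of all the matrices $G_{j,l}$, $j\le k$. The coefficients are measurable functions of $k$, of these matrices, and of random seeds $Z_0,\dots,Z_k$.
4. Set $x_{k+1}=x_k-t_kd_k$.

At a query point of nondifferentiability any convention is allowed, including the use of whole subdifferentials. Such points will almost surely not occur in our proofs.

We call SMSGDA the case where $d_k$ is the minimum norm point in the convex hull of the $mN_k$ columns computed at step $k$. With $M_k=1$, the choice $\delta_k=0$ models the theoretical algorithm of [15]. The choice $N_k=8$, $\delta_k=0.1$ models its implementation.

### 3.4 Convergences

Let $\bar d_k$ be the mean of $d_k$ over the last seed $Z_k$. The first theorem uses three assumptions on the algorithm.

- **A1** (bounded sample) $N_k\le N$ for all $k$.
- **A2** (recent gradients) The columns computed at step $k$ have total weight at least $\theta>0$ in $d_k$. Those computed at steps $\le k-j$ have total weight at most $\tau_j$, where $j^N\tau_j\to0$.
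- **A3** (fading memory) For each matrix $G$ of rank $m$ there is $\lambda(G)\in\Delta$ with the following property. For every $C$, we have $\|\bar d_k-G\lambda(G)\|\to0$ as $j\to\infty$, uniformly over $k\ge j-1$ and over the histories in which all matrices of the last $j$ steps equal $G$ and all earlier columns have norm at most $Cj^N$.

We call $\lambda(\cdot)$ the *response* of the algorithm. It gives the weights eventually used on linear objectives. No regularity of the response is assumed.

*Remark 1* Assumptions A2 and A3 hold for SMSGDA. When $N_k=N$, they hold for every time-independent rule which combines the current columns with weights computed from a finite window of matrices. They still hold if these weights, or the resulting directions, are averaged exponentially at a fixed rate. They also hold if the Jacobians are averaged in this way and then passed to a weighting rule which is continuous at matrices of rank $m$.

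**Theorem 1** *Let $n\ge m+5$ and assume A1–A3. Suppose that the response is not constant. Then for every $\eta>0$ there exist a noise-free coercive problem with convex piecewise linear objectives, a nonempty open set $O$, and a compact set $T^*$ with $\operatorname{dist}(T^*,\mathcal P)\ge1/\eta$, such that*
$$\mathbb P(x_k\in T^*\text{ for all }k)\ge1-\eta\quad\text{for almost every }x_0\in O.$$

Conversely, each constant response $\lambda$ belongs to an algorithm which converges on all coercive problems, namely the stochastic subgradient method for $\sum\lambda_i\bar f_i$. This is a classical consequence of [16].

**Theorem 2** *Consider SMSGDA, in any dimension, with positive nonincreasing radii such that $\sum t_k^2/\delta_k<\infty$. Put*
$$\varepsilon_k=2\Big(\frac L{\sqrt{N_k}}+\frac\sigma{\sqrt{M_k}}+L\delta_k\Big).$$
*For every $x_0$ the following statements hold almost surely.*

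1. *$\liminf\gamma(x_k)\le\limsup\varepsilon_k$.*
2. *If the problem is coercive and $\varepsilon_k\to0$, then $\operatorname{dist}(x_k,\mathcal P)\to0$.*

Call an algorithm *convergent* if $\operatorname{dist}(x_k,\mathcal P)\to0$ almost surely for every coercive problem and every $x_0$.

**Corollary 1** *Let $n\ge m+5$.*

1. *No algorithm satisfying A1–A3 is convergent if its response is a common descent rule, that is, if $\langle g,G\lambda(G)\rangle\ge0$ for every column $g$ of every $G$ of rank $m$.*
2. *Let $\delta_k>0$ decrease to $0$ with $\sum t_k^2/\delta_k<\infty$, let $M_k\to\infty$, and let $N_k$ be nondecreasing. Then SMSGDA is convergent if and only if $N_k\to\infty$.*

*Proof* For a constant $\lambda$, choose $i$ with $\lambda_i<1$. Take a matrix of rank $m$ whose $i$th column is a unit vector $g$ and whose other columns are close to a large negative multiple of $g$. Then $\langle g,G\lambda\rangle<0$. A common descent response is therefore not constant, and Theorem 1 applies. The response of SMSGDA is a common descent rule, so the second statement follows from the first and from Theorem 2. □

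The idea behind Theorem 1 is to make the iterates slide along a steep wall. The wall is sampled so rarely that the algorithm nearly always sees one of two matrices with different weights. The shape of the wall decides which one it sees, and the switching sustains an oscillation. Steering a flow by fast switching is the idea of sliding mode control [18]. We need four intermediate results, beginning with the oscillator.

Write $\xi=(\xi_0,\xi_1,\xi_2)$ in the basis $e_0,e_1,e_2$ of $\mathbb R^3$. Let $A$ be the symmetric positive definite matrix given by
$$\langle A\xi,\xi\rangle=\xi_0^2+(\xi_1-\xi_0)^2+2(\xi_2-\xi_0)^2.$$

**Lemma 1** *There are a polynomial $\psi$, a smooth function $V\ge0$ having a zero, and constants $c_*,r_*>0$ with the following properties. The set $K=\{V\le1/2\}$ is compact. Put $X(\xi)=-A\xi-\psi(\xi)e_0$ and $X'=X_1e_1+X_2e_2$. If $\xi\in K$ and $\|p-\xi\|\le r_*$, then*
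$$\langle X'(\xi),X'(p)\rangle\ge c_*,\tag{2}$$
$$-\langle\nabla V(\xi),X(p)\rangle\ge c_*\quad\text{provided }V(\xi)\ge1/8.\tag{3}$$

*Proof* For any $\psi$ we have $X_1=\xi_0-\xi_1$ and $X_2=2(\xi_0-\xi_2)$. Along the flow of $X$, the linear coordinates
$$P_1=2\xi_1-\xi_2,\qquad P_2=2(\xi_2-\xi_1),\qquad P_3=2\xi_0+2\xi_1-4\xi_2$$
satisfy $\dot P_1=P_2$ and $\dot P_2=P_3$. The choice of $\psi$ makes $\dot P_3$ any prescribed polynomial.

Put $E=P_1^2+P_2^2-1$ and $S=P_1+P_3$, and prescribe $\dot P_3=-P_2-S-2P_2E$. Then $\dot E=2P_2S$ and $\dot S=-S-2P_2E$. The coercive function $V_0=E^2+S^2$ satisfies $\dot V_0=-2S^2$, so the flow $\phi_t$ exists for all $t\ge0$. Set
$$V=V_0+\int_0^1V_0\circ\phi_t\,dt.$$
Then $V_0\le V\le2V_0$ and $\dot V=-2S^2+V_0\circ\phi_1-V_0\le0$.

Equality requires $S=0$ along the orbit for $0\le t\le1$. In that case $E$ is constant and $P_2E=0$ along it. Either $E=0$, and then $V=0$, or $P_1=P_2=P_3=0$, and then $V_0=1$. Thus $\langle\nabla V,X\rangle<0$ on $K\cap\{V>0\}$.

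If $X'=0$, then $P_2=P_3=0$ and $V_0=(P_1^2-1)^2+P_1^2\ge3/4$. Hence $X'\ne0$ on $K$. Compactness gives (2) and (3). □

The next lemma is a barrier criterion which tolerates errors that are small only on average. Let $\mathcal H\subset\mathbb R^n\times\mathbb R^n$ be a closed set of pairs $(x,h)$ with $h$ bounded, and put
$$\mathcal H_\rho(x)=\operatorname{conv}\{h:(x',h)\in\mathcal H,\ \|x'-x\|\le\rho\}.$$
A locally Lipschitz function $B$ is a *barrier* for $\mathcal H$ if $T=\{B\le0\}$ is compact, $\{B<0\}$ is nonempty, and
$$\langle\zeta,h\rangle>0\quad\text{whenever }B(x)=0,\ \zeta\in\partial B(x),\ (x,h)\in\mathcal H.\tag{4}$$

**Lemma 2** *Let $B$ be a barrier for $\mathcal H$. The following holds for all sufficiently small $\rho>0$. Suppose that $x_0\in T$ and*
$$x_{k+1}=x_k-s_kh_k+\omega_k+\mu_k,$$
*where $0\le s_k\le\rho$, and $h_k\in\mathcal H_\rho(x_k)$ if $s_k>0$. Suppose also that, for all $j\le k$,*
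$$\sum_{l=j}^k\|\omega_l\|\le\rho+\rho\sum_{l=j}^ks_l,\qquad\Big\|\sum_{l=0}^k\mu_l\Big\|\le\rho.\tag{5}$$
*Then $\operatorname{dist}(x_k,T)\le2\rho$ for all $k$.*

*Proof* Put $u_0=0$. Let $\tilde\omega_k$ be the projection of $u_k+\omega_k$ on the ball of radius $\rho s_k$ about $0$, and put $u_{k+1}=u_k+\omega_k-\tilde\omega_k$. Then
$$\|u_{k+1}\|\le(\|u_k\|+\|\omega_k\|-\rho s_k)_+ .$$
Summing from the last index at which $u$ vanished, (5) gives $\|u_k\|\le\rho$. The points $\tilde x_k=x_k-u_k-\sum_{l<k}\mu_l$ lie within $2\rho$ of $x_k$ and satisfy
$$\tilde x_{k+1}=\tilde x_k-s_kh_k+\tilde\omega_k .$$
It suffices to show that they stay in $T$.

Suppose that $\tilde x_k\in T$ and $\tilde x_{k+1}\notin T$. Then $s_k>0$. The segment joining these points has length $O(\rho)$ and contains a zero of $B$. Lebourg's theorem gives a subgradient $\zeta$ at a point of the segment with $\langle\zeta,h_k\rangle\le\rho\|\zeta\|$. The same inequality holds with $h$ in place of $h_k$ for some $(x',h)\in\mathcal H$ with $\|x'-\tilde x_k\|\le3\rho$. If this happened for arbitrarily small $\rho$, a convergent subsequence would contradict (4). □

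**Proposition 1** *If $n>m$ and the response is not constant, there are a matrix $G^-$ of rank $m$, a unit vector $v$ outside its range, and $a\in(0,\infty)^m$, such that $G^+=G^-+va^{\mathsf T}$ satisfies $\lambda(G^+)\ne\lambda(G^-)$.*

*Proof* Every such move preserves the rank $m$. Suppose that all of them preserve $\lambda$.

Let $G$ and $G+va^{\mathsf T}$ have rank $m$, with $a$ positive and $v$ now in the range of $G$. The two matrices have the same range. For $v'$ outside it, $G+v'a^{\mathsf T}$ is reached from each of them by a move of the stated kind. So $\lambda$ agrees on any two matrices of rank $m$ which differ by $va^{\mathsf T}$ with $a$ positive.

Choose a basis $a^1,\dots,a^m$ of positive vectors. Every small perturbation of $G$ has the form $\sum_j v_j(a^j)^{\mathsf T}$ with small $v_j$. Hence $\lambda$ is locally constant. The matrices of rank $m$ form a connected set because $n>m$, so $\lambda$ is constant. □

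Fix such a pair, with columns $g_i^\pm$ of norm at most $\Lambda$. Put $d^\pm=G^\pm\lambda(G^\pm)$. Given a maximum $c$ of finitely many affine functions, let $\mathcal H$ consist of the following pairs:

- (a) $(x,\nu)$, where $c(x)\ge0$ and $\nu$ is the gradient of an affine piece active at $x$;
- (b) $(x,d^\pm)$, where $c(x)\le0$ and $\pm\langle v,x\rangle\ge0$;
- (c) $(x,g_i^\pm)$, where $c(x)\le0$ and $\langle v,x\rangle=0$.

**Proposition 2** *Let $n\ge m+5$. There is a coercive maximum $c$ of finitely many nonconstant affine functions for which $\mathcal H$ has a barrier $B$. Moreover, for every $x$ in a neighbourhood of $T=\{B\le0\}$, some vector has a positive product with all the $g_i^\pm$ and all elements of $\partial c(x)$.*

*Proof* *Coordinates.* The vectors $g_1^-,\dots,g_m^-,v$ are independent, and so are the two weight vectors $\lambda(G^\pm)$. Hence the span of the former contains vectors $z_0,b_0$ orthogonal to $v$ with
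$$\langle z_0,g_i^\pm\rangle=1,\qquad\langle b_0,d^\pm\rangle=\pm1.$$
Choose orthonormal vectors $e_0,e_1,e_2,e_*$ orthogonal to this span. Normalize $z_0+e_*$ and $b_0-\langle b_0,z_0\rangle e_*$ to get orthogonal unit vectors $e_z,e_b$. For some $\alpha,\beta>0$,
$$\langle e_z,g_i^\pm\rangle=\alpha,\qquad\langle e_b,d^\pm\rangle=\pm\beta.$$
Complete $e_z,e_b,e_0,e_1,e_2$ to an orthonormal basis with $e'_1=v,e'_2,\dots,e'_{n-5}$. Write $x=(z,b,\xi,x')$ in this basis. The vectors $g_i^\pm$ and $d^\pm$ have zero $\xi$-component. Put $y=b+\xi_0$.

*The wall.* For a finite set $\Pi\subset K$, define
$$H(x)=\max_{p\in\Pi}\big\{\langle Ap,\xi\rangle-\tfrac12\langle Ap,p\rangle+\psi(p)y\big\}.$$
The expression in braces equals $\frac12\langle A\xi,\xi\rangle-\frac12\langle A(\xi-p),\xi-p\rangle+\psi(p)y$. We can therefore fix $\Pi$ dense enough and $y_0>0$ small enough that every maximizer satisfies $\|p-\xi\|\le r_*$ when $\xi\in K$ and $|y|\le2y_0$.

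Let $\alpha_1=2\Lambda/\alpha$ and $\alpha_2=\beta/(2\alpha)$. For a small $\kappa>0$, set
$$r=z-\kappa H,\qquad w=x'-\kappa^2y\,e'_1,\qquad c_0=2\sqrt n\,\alpha_1\|w\|_\infty-r.$$
The function $c_0$ is convex and piecewise linear. Let $B$ be the maximum of
$$B_1=-r-\kappa^4,\qquad B_2=\|w\|+\alpha_1r-\kappa^4,$$
$$B_3=|y|-\alpha_2r-y_0,\qquad B_4=V(\xi)+\kappa^2r-\tfrac14 .$$
The constants in $O(\cdot)$ below do not depend on $\kappa$.

On $T$, the first two inequalities give $r=O(\kappa^4)$ and $w=O(\kappa^4)$. The other two then give $|y|\le2y_0$ and $\xi\in K$. So $T$ is compact. Also $B<0$ at a point where $V(\xi),y,w,r$ all vanish. Define $c=\max(c_0,\|x\|_\infty-C)$, with $C$ so large that the second term is inactive near $T$.

*The directions.* At a point of $T$, an active piece of $c$ has gradient
$$\nu=-e_z+2\sqrt n\,\alpha_1\chi-\kappa X(p)+\kappa\psi(p)e_b+O(\kappa^2)(e_b+e_0).\tag{6}$$
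Here $\|p-\xi\|\le r_*$, and $\chi$ is one of the vectors $\pm e'_l$, with $\langle\chi,w\rangle=\|w\|_\infty$.

Every element of $\partial r$ is $e_z+O(\kappa)$. Its product with a vector of type (a) is $-1+O(\kappa)$. Its product with a vector of type (b) or (c) is $\alpha+O(\kappa)$.

*The barrier inequality.* It suffices to check (4) at $x\in T$ for each $B_j$ that vanishes at $x$.

- Let $B_1=0$. Then $c>0$, so only type (a) occurs. The product is $1+O(\kappa)$.
- Let $B_2=0$. For types (b) and (c), the product is at least $-\Lambda+\alpha_1\alpha+O(\kappa)=\Lambda+O(\kappa)$. For type (a) we have $w\ne0$, since $w=0$ would give $r>0$ and $c<0$. By (6), the product is $2\sqrt n\,\alpha_1\|w\|_\infty/\|w\|-\alpha_1+O(\kappa)\ge\alpha_1+O(\kappa)$.
- Let $B_3=0$. Then $|y|=y_0+O(\kappa^4)$, so $\langle v,x\rangle=w_1+\kappa^2y$ is nonzero and has the sign of $y$. Type (c) does not occur, and type (b) occurs only with that sign. Its product is $\beta-\alpha_2\alpha+O(\kappa)=\beta/2+O(\kappa)$. For type (a) the product is $\alpha_2+O(\kappa)$.
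- Let $B_4=0$. Then $V(\xi)\ge1/8$. For types (b) and (c) the product is $\kappa^2(\alpha+O(\kappa))$. For type (a) it is at least $\kappa c_*+O(\kappa^2)$, by (3) and (6).

All these products are positive when $\kappa$ is small.

Finally, for $x\in T$ take $e=e_z-2(\kappa c_*)^{-1}X'(\xi)$. Then $\langle e,g_i^\pm\rangle=\alpha$. By (2) and (6), $\langle e,\nu\rangle\ge1$ for every active piece. The same vector works near $x$, because pieces active near $x$ are active at $x$. □

*Proof of Theorem 1* Take $c$ and $B$ from Proposition 2. For a large $R$, consider
$$f_i(x)=\langle g_i^-,x\rangle+a_i\big(\langle v,x\rangle_++R\,c(x)_+\big).\tag{7}$$
These functions are convex and piecewise linear, and they are coercive when $R$ is large. By the last assertion of Proposition 2, they have a common strict descent direction at each point of a neighbourhood of $T$ which does not depend on $R$. Fix $\rho\le1$ as in Lemma 2, so small that the closed $2\rho$-neighbourhood of $T$ lies in this neighbourhood. It then misses $\mathcal P$.

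Put $a_*=\min_ia_i$ and
$$\epsilon=\frac{\rho}{4(\Lambda+1)},\qquad C_1=N^N\epsilon^{1-N},\qquad R=\frac{2(\Lambda+1)C_1}{\rho\,\theta a_*}\,J^N,$$
where the integer $J$ will be large. We first assume that $\sum t_k^2$ and $\sup\delta_k$ are sufficiently small, depending on $J$. Step 4 removes this assumption.

*Step 1: the kinks are not queried.* Outside a finite union of hyperplanes, the Jacobian of (7) is $G^\pm$ if $c<0$, and $G^\pm+R\nu a^{\mathsf T}$ if $c>0$. The sign is that of $\langle v,x\rangle$, and $\nu=\nabla c(x)$. There are finitely many such matrices.

Fix all seeds and all $U_{k,l}$. Until one of the hyperplanes is queried, $x_k-x_0$ belongs to a finite set which does not depend on $x_0$. Hence the starting points for which a hyperplane is ever queried form a null set. By Fubini's theorem, for almost every $x_0$ this almost surely never happens. Fix such an $x_0$ in the open set $\{B<0\}$.

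*Step 2: decomposition of the steps.* Call a query point *outer* if $c>0$ there. Let $I_k$ be the indicator that some query point of step $k$ is outer, and $I'_k$ the indicator that all are. Call step $k$ *calm* if $k\ge J-1$ and $I_{k-J+1}=\dots=I_k=0$.

By the smallness assumption, all query points of the last $J$ steps lie within $\rho$ of $x_k$. By A2, the terms $Ra_i\nu$ from earlier steps contribute $O(R\tau_J)$ to $\bar d_k$. This tends to $0$ as $J\to\infty$.

Put $\mu_k=-t_k(d_k-\bar d_k)$. We write $t_k\bar d_k=s_kh_k-\omega_k$ in one of three ways.

- Step $k$ is calm and all matrices of the last $J$ steps equal the same $G^\pm$. Take $s_k=t_k$ and $h_k=d^\pm$. All earlier columns have norm $O(J^N)$, so A3 gives $\|\omega_k\|\le\rho t_k/2$ for large $J$.
- Step $k$ is calm and both matrices occur in the last $J$ steps. Since $\{c\le0\}$ is convex, a point between two query points has $c\le0$ and $\langle v,\cdot\rangle=0$. All the $g_i^\pm$ therefore belong to $\mathcal H_\rho(x_k)$. Take $s_k=t_k$, and obtain $h_k$ from $\bar d_k$ by deleting all the terms $Ra_i\nu$. Again $\|\omega_k\|\le\rho t_k/2$ for large $J$.
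- Step $k$ is not calm. Let $s_kh_k$ be $t_k$ times the contribution to $\bar d_k$ of the terms $Ra_i\nu$ from the last $J$ steps, with $h_k$ a convex combination of these $\nu$. Then $s_k\ge t_kR\theta a_*I'_k$ by A2, and $\|\omega_k\|\le(\Lambda+1)t_k$ for large $J$.

Fix $J$ accordingly. In every case $s_k\le\rho$ by the smallness assumption, and $h_k\in\mathcal H_\rho(x_k)$ if $s_k>0$.

*Step 3: the errors are small on average.* Let $q_k$ be the conditional probability, given $\mathcal F_k$, that one query point of step $k$ is outer. The query points are conditionally independent, so
$$\mathbb E[I_k|\mathcal F_k]\le Nq_k,\qquad\mathbb E[I'_k|\mathcal F_k]\ge q_k^N.$$
The inequality $t\le1+t^N$ at $t=JNq_k/\epsilon$ shows that $Y_k=JI_k-C_1J^NI'_k$ satisfies $\mathbb E[Y_k|\mathcal F_k]\le\epsilon$.

By (1), with probability at least $1-\eta$, all partial sums of $\sum\mu_k$ have norm at most $\rho$ and all partial sums of $\sum t_k(Y_k-\mathbb E[Y_k|\mathcal F_k])$ have modulus at most $\epsilon/4$. We work on this event.

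Consider an interval of indices, over which all the following sums are taken. Let $\Sigma_c$ and $\Sigma_n$ be the sums of $t_l$ over its calm steps and its other steps. Apart from the first $J-1$ indices, a step which is not calm comes at most $J-1$ steps after an index $l$ of the interval with $I_l=1$. Since $(t_l)$ is nonincreasing and we may assume $Jt_0\le\epsilon/2$,
$$\Sigma_n\le Jt_0+J\sum t_lI_l\le\epsilon+\epsilon(\Sigma_c+\Sigma_n)+C_1J^N\sum t_lI'_l .$$
As $\epsilon\le1/2$, the choices of $\epsilon$ and $R$ give
$$(\Lambda+1)\Sigma_n\le\frac\rho2+\frac\rho2\Sigma_c+\rho R\theta a_*\sum t_lI'_l .$$
The calm steps add at most $\rho\Sigma_c/2$ to the total error. Thus $\sum\|\omega_l\|\le\rho+\rho\sum s_l$. Condition (5) holds, and Lemma 2 keeps all iterates within $2\rho$ of $T$.

*Step 4: arbitrary steps and radii.* Replace $f_i$ by $\Theta f_i(\cdot/\Theta)$. The Jacobians take the same values, and $x_k/\Theta$ follows the same rule on (7) with steps $t_k/\Theta$ and radii $\delta_k/\Theta$. The smallness assumption holds for large $\Theta$. The distance from the trapping set to $\mathcal P$ is multiplied by $\Theta$, so it can be made at least $1/\eta$. □

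*Remark 2* Theorem 1 does not cover methods which use function values or line searches, or whose memory lengthens with $k$. Nor does it cover deliberately chosen query points, such as the addition of $x_k$ itself to a sample of positive radius. We do not claim that the dimension $m+5$ is minimal.

Theorem 2 rests on the following inequality. Its proof adapts the leave-one-out argument for support vector machines [19].

**Proposition 3** *Let $G_1,\dots,G_N$ be independent, identically distributed matrices whose columns have norm at most $L$. Let $d$ be the minimum norm point in the convex hull of all their columns. Then every column $\bar g$ of $\mathbb EG_1$ satisfies*
$$\mathbb E\langle d,\bar g\rangle\ge\mathbb E\|d\|^2-\frac{4L^2}{N+1}.$$

*Proof* Add an independent copy $G_0$. Let $d^*$ be the minimum norm point for all $N+1$ matrices, and $d^{(l)}$ the one obtained without $G_l$. Let $\pi_l$ be the total weight of $G_l$ in a convex representation of $d^*$. We claim that
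$$\|d^{(l)}\|^2-\|d^*\|^2\le4L^2\pi_l^2.\tag{8}$$
This is clear if $\pi_l$ is $0$ or $1$. Otherwise write $d^*=\pi_lh+(1-\pi_l)h'$, with $h$ in the hull of the columns of $G_l$ and $h'$ in the hull of the others. Both have product at least $\|d^*\|^2$ with $d^*$, so both products equal $\|d^*\|^2$. Hence $\|h'\|^2=\|d^*\|^2+\pi_l^2\|h-h'\|^2$, which proves (8).

Fix $i$, let $g_l$ be the $i$th column of $G_l$, and put $v_l=\|d^{(l)}\|^2-\langle d^{(l)},g_l\rangle$. If $v_l>0$, move from $d^{(l)}$ towards $g_l$ by the fraction $v_l/(4L^2)\le1$. The squared norm falls by at least $v_l^2/(4L^2)$. With (8), this gives $v_l\le4L^2\pi_l$.

Thus $\sum_lv_l\le4L^2$, and exchangeability gives $\mathbb Ev_0\le4L^2/(N+1)$. Since $d^{(0)}=d$ is independent of $g_0$, this is the stated inequality. □

*Proof of Theorem 2* We use smoothing over a ball [7]. Put $\varphi_{i,k}(x)=\mathbb E\bar f_i(x+\delta_kU)$, with $U$ uniform in the unit ball. Its gradient is $\mathbb E\nabla\bar f_i(x+\delta_kU)$ and is $(nL/\delta_k)$-Lipschitz. By convexity,
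$$\bar f_i\le\varphi_{i,k+1}\le\varphi_{i,k}\le\bar f_i+L\delta_k .$$

Put $\sigma_k=\sigma/\sqrt{M_k}$ and $D_k=\mathbb E[\|d_k\|^2|\mathcal F_k]^{1/2}$. Let $\hat f_i$ be the averaged objectives of step $k$. The smoothed gradient of $\hat f_i$ differs from $\nabla\varphi_{i,k}$ by at most $\sigma_k$ in root mean square. Proposition 3, applied conditionally on the scenarios, therefore gives
$$\mathbb E[\langle d_k,\nabla\varphi_{i,k}(x_k)\rangle|\mathcal F_k]\ge D_k^2-\sigma_kD_k-4L^2/N_k.\tag{9}$$

Let $y$ attain the maximum defining $\gamma(x_k)$. Each sampled gradient $g$ of $\hat f_i$ satisfies $\hat f_i(x_k)-\hat f_i(y)\le\langle g,x_k-y\rangle+2L\delta_k$. Taking the convex combination which defines $d_k$, we get
$$\min_i\,[\hat f_i(x_k)-\hat f_i(y)]\le\|d_k\|+2L\delta_k .$$
The vector of these $m$ increments differs from its mean by at most $\sigma_k$ in root mean square. To see this, integrate the variance bound for smoothed gradients along $[x_k,y]$ and let the smoothing radius tend to $0$. Consequently
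$$\gamma(x_k)\le D_k+\sigma_k+2L\delta_k .$$
If $\gamma(x_k)\ge\varepsilon_k+\varepsilon$ for some $\varepsilon>0$, then $D_k\ge\sigma_k+2L/\sqrt{N_k}+\varepsilon$. The right side of (9) is then at least $\varepsilon^2$.

Smoothness gives
$$\varphi_{i,k+1}(x_{k+1})\le\varphi_{i,k}(x_k)-t_k\langle d_k,\nabla\varphi_{i,k}(x_k)\rangle+\frac{nL^3t_k^2}{2\delta_k}.$$
The last terms are summable, and the martingale part of the middle terms converges almost surely. Hence, whenever $\gamma(x_l)\ge\varepsilon_l+\varepsilon$ for $j\le l<k$, we have for every $i$
$$\bar f_i(x_k)\le\bar f_i(x_j)+L\delta_j-\varepsilon^2\sum_{l=j}^{k-1}t_l+o(1).\tag{10}$$
Here $o(1)$ tends almost surely to $0$ as $j\to\infty$, uniformly in $k$. Since $\bar f_i$ is bounded below, the condition on $\gamma(x_l)$ cannot hold for all large $l$. This proves the first statement.

Assume now coercivity and $\varepsilon_k\to0$. For $\|x\|\ge1$, convexity gives
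$$\gamma(x)\ge\min_i\,[\bar f_i(x)-\bar f_i(0)]/\|x\|,$$
which is bounded away from $0$ at infinity. By compactness, $\varpi(\varepsilon)=\sup\{\Gamma(x):\gamma(x)\le2\varepsilon\}$ tends to $0$ with $\varepsilon$.

For large $k$, let $j-1$ be the last index before $k$ with $\gamma(x_{j-1})\le2\varepsilon$. By the first statement, $j\to\infty$ with $k$. We have $\|x_j-x_{j-1}\|\le Lt_{j-1}$, and
$$\Gamma(x')\le\Gamma(x)+\max_i\,[\bar f_i(x')-\bar f_i(x)]$$
for all $x,x'$. So (10) gives $\limsup\Gamma(x_k)\le\varpi(\varepsilon)$. Hence $\Gamma(x_k)\to0$. The function $\Gamma$ is continuous and coercive and vanishes exactly on $\mathcal P$, which proves the second statement. □

## 4 Illustration

The wall in (7) becomes very steep as $N$ grows, so that example does not measure the accuracy of SMSGDA. We now give a family with a uniform Lipschitz constant which attains the term $L/\sqrt N$ in Theorem 2.

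**Theorem 3** *There are absolute constants $L,c'>0$ with the following property. For each $N$ there is a noise-free coercive problem with two convex $L$-Lipschitz objectives, in a dimension depending on $N$, on which SMSGDA with $N_k=N$ and $\delta_k=\delta$ behaves as follows. For every sufficiently small $\delta>0$ there is a nonempty open set of starting points from which, if $\sum t_k^2$ is sufficiently small,*
$$\mathbb P\big(\gamma(x_k)\ge c'/\sqrt N\text{ for all }k\big)\ge1/2.$$

*Proof* Keep the notation of Lemma 1. Fix $S_0>2\max_K|\psi|$, and for $p\in K$ put
$$\ell_1(p)=\tfrac12\big(1+\psi(p)/S_0\big),\qquad\ell_2(p)=1-\ell_1(p).$$
Both lie in $[1/4,3/4]$. Let $\varepsilon=c_1/\sqrt N$, where $c_1\le1$ is a small absolute constant. For $x=(\xi,y_1,y_2)\in\mathbb R^3\times\mathbb R^Q\times\mathbb R^Q$, define
$$f_i(x)=\max_{p\in K}\Big\{\varepsilon\big(\langle Ap,\xi\rangle-\tfrac12\langle Ap,p\rangle\big)+\frac{\|y_i\|}{\sqrt{\ell_i(p)}}\Big\}+(-1)^{i-1}\varepsilon S_0\xi_0 .$$
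These functions are convex, with an absolute Lipschitz constant. Replacing $f_i$ by $\max(f_i,\|x\|-C)$, with $C$ large, makes them coercive and changes nothing within distance $2$ of $K\times\{0\}\times\{0\}$.

*The gap.* Let $\xi\in K$ and $\|(y_1,y_2)\|\le1/2$. Fix $0<s\le1/2$ with $s\|X'\|\le1/2$ on $K$. Passing from $\xi$ to $\xi+sX'(\xi)$ keeps $\xi_0$ fixed. It lowers $\frac12\langle A\xi,\xi\rangle$ by at least $(s-s^2)\|X'(\xi)\|^2\ge sc_*/2$.

The maximum defining $f_i$ is at least $\frac\varepsilon2\langle A\xi,\xi\rangle$ when $\xi\in K$. It is at most this value, for any $\xi$, when $y_i=0$. Comparing $x$ with $(\xi+sX'(\xi),0,0)$ therefore gives
$$\gamma(x)\ge\varepsilon sc_*/2.\tag{11}$$

*The trap.* Let $h(x)$ be the mean of $d_k$ given $x_k=x$. It is bounded, and it is continuous because the query points have a density. We show that
$$B=\max\big(V(\xi)-\tfrac14,\ \|y_1\|-\delta Q^{-1/4},\ \|y_2\|-\delta Q^{-1/4}\big)$$
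is a barrier for the graph of $h$. Below, $N$ is fixed and $o(1)$ refers to $Q\to\infty$ and $\delta\to0$, uniformly on $\{B\le0\}$.

Let $U_{il}$ be the $y_i$-block of the $l$th random offset. By Chebyshev's inequality, the following bounds all hold with probability $1-O(Q^{-1/3})$:
$$\|U_{il}\|\ge\tfrac12,\qquad|\langle U_{il},U_{il'}\rangle|\le Q^{-1/3}\ \ (l\ne l'),\qquad|\langle U_{il},y_i\rangle|\le Q^{-1/3}\|y_i\|.$$
Let $n_{il}$ be the unit vector along $y_i+\delta U_{il}$ in the $y_i$-block. On the above event, these $2N$ vectors are orthonormal up to $o(1)$.

At a query point every maximizer $p$ equals $\xi+o(1)$. The $l$th sampled gradient of $f_i$ is
$$\varepsilon\big(Ap+(-1)^{i-1}S_0e_0\big)+\ell_i(p)^{-1/2}n_{il}.$$
Consider a convex combination with weights $\pi_{il}$, and put $\lambda_i=\sum_l\pi_{il}$. Its squared norm is
$$\varepsilon^2\|A\xi+(\lambda_1-\lambda_2)S_0e_0\|^2+\sum_{i,l}\frac{\pi_{il}^2}{\ell_i(\xi)}+o(1).$$
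The first term is $O(\varepsilon^2)$, with an absolute constant. The sum equals $1/N$ for $\pi_{il}=\ell_i(\xi)/N$. In general it is at least
$$\frac1N\sum_i\frac{\lambda_i^2}{\ell_i(\xi)}=\frac1N\Big(1+\sum_i\frac{(\lambda_i-\ell_i(\xi))^2}{\ell_i(\xi)}\Big).$$
The minimizing weights therefore satisfy $\lambda_i=\ell_i(\xi)+O(c_1)+o(1)$.

Since $(\ell_1-\ell_2)S_0=\psi$, the $\xi$-component of $h(x)$ is $\varepsilon(-X(\xi)+O(c_1)+o(1))$. By (3), its product with $\nabla V$ is positive where $V=1/4$, once the absolute constant $c_1$ is small enough. We may also assume $\lambda_i\ge1/8$ on the above event.

Where $\|y_i\|=\delta Q^{-1/4}$, that event gives $\langle n_{il},y_i/\|y_i\|\rangle\ge(Q^{-1/4}-Q^{-1/3})/2$. Hence
$$\langle h(x),y_i/\|y_i\|\rangle\ge Q^{-1/4}/16-O(Q^{-1/3})>0 .$$
So $B$ is a barrier for one large $Q$ and all small $\delta$.

Apply Lemma 2 with $s_k=t_k$, $h_k=h(x_k)$, $\omega_k=0$ and $\mu_k=-t_k(d_k-h(x_k))$. By (1), iterates started in $\{B<0\}$ remain in the region where (11) holds with probability at least $1/2$, provided $\sum t_k^2$ is small. □

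## 5 Conclusion

Under A1–A3 and in dimension $n\ge m+5$, an algorithm cannot both adapt its weights to the gradients and converge on all nonsmooth convex problems. The obstruction appears for piecewise linear objectives without noise, so larger batches of scenarios do not remove it. For SMSGDA with growing batches and a slowly shrinking radius, a nondecreasing number of sampled points gives convergence on all coercive problems exactly when it is unbounded. Without noise, of the order of $(L/\varepsilon)^2$ points per step suffice for a gap $\varepsilon$, and in high dimension that many can be necessary. The exact rate in a fixed dimension remains open.
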